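\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,bm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{definition}{\bfseries Definition}
\newtheorem{proposition}{\bfseries Proposition}
\newtheorem{example}{\bfseries Example}
\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{corollary}{\bfseries Corollary}
\newtheorem{lemma}{\bfseries Lemma}
\newtheorem{remark}{\bfseries Remark}
\newtheorem{problem}{\bfseries Problem}

\newcommand{\x}{\bm{x}}
\newcommand{\f}{\bm{f}}
\newcommand{\h}{\bm{h}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Gap}{\mathrm{Gap}}

\title{\LARGE \bf NEXPTIME-Hardness of Binary Generator Reduction in the Safety Verification of Neural Feedback Systems}
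\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hybrid zonotopes describe the reachable sets of a linear plant under ReLU feedback exactly. Their binary generators accumulate with the horizon $T$, so one would like to propagate over-approximations that have fewer of them. This paper determines the worst-case complexity of deciding whether this can be done without losing the safety proof. For every rational controllable single-input plant of dimension at least $19$, we construct one controller and one unsafe half-space for which it is NEXPTIME-complete, given an initial zonotope and $T$ in unary, to distinguish two cases. In the first, safety can be proved with unit margin by propagating sets with one binary generator. In the second, it cannot be proved with $T^c$ binary generators, however many continuous generators and constraints are used. Here $c>0$ is a constant. Exact safety verification is in coNP, so this reduction problem is strictly harder than the verification it is meant to accelerate. No complexity assumption is needed. If the first case allows no binary generator, the problem is PSPACE-complete. The proofs translate interactive proof systems into the choice of which sets to merge.
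\end{abstract}

\section{Introduction}\label{sec:intro}

A neural network that controls a physical plant must keep the plant away from unsafe states. The usual way to prove this is to propagate a set that encloses all possible states. Exact sets become more complicated at every step, so a long computation has to simplify them from time to time. Each simplification adds spurious states, whose successors may later reach the unsafe region and spoil the proof.

The \emph{hybrid zonotope} \cite{bird} makes this trade-off explicit, since $b$ binary generators describe up to $2^b$ polytopes. Zhang and Xu \cite{zx} computed exact reachable sets of ReLU feedback systems in this form. They also proposed a heuristic reduction that relaxes a chosen number of binary generators. Later formulations use at most one binary generator per neuron and time step \cite{ortiz,zzx23}, or relax selected neurons \cite{zzx24}. The convex relaxation of a given hybrid zonotope can be tightened up to its convex hull \cite{glunt,hzx}. Program analysis faces the same choice when it bounds the number of polyhedra in a disjunction \cite{sank}. These works leave a basic question open. If a few binary generators are enough to prove safety, can an efficient method find a proof that does not use many more?

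Known limitations concern other questions. Finding a violating input of a ReLU network is NP-complete \cite{katz}, and the verification of iterated narrow networks is studied in \cite{bournez}. Convex relaxations can fail to prove true properties, even when they treat several layers optimally \cite{salman,mao}. Covering one polygon by few convex sets is $\exists\mathbb{R}$-complete \cite{abrahamsen}. Over an infinite horizon, the existence of an invariant union of polyhedra that proves safety is undecidable \cite{fijalkow}. To our knowledge, the complexity of finite-horizon propagation with a prescribed positive number of binary generators has not been determined.

We answer the question negatively in the worst case. The lower bounds hold for every rational controllable single-input plant of dimension at least $19$, with a controller and an unsafe half-space that depend only on the plant. Our results are the following. (i) It is NEXPTIME-complete to distinguish instances that one binary generator verifies with unit margin from instances that $T^c$ binary generators cannot verify, where $T$ is the horizon, written in unary, and $c>0$ is a constant. For comparison, $O(T)$ binary generators verify every safe instance. (ii) With zero in place of one, the problem is PSPACE-complete. (iii) Unconditionally, for some $\gamma>0$, every method that keeps at most $T^c$ binary generators and runs in time $O(2^{T^\gamma})$ fails on infinitely many instances for which one is enough. All the hard instances are safe, so the difficulty lies entirely in the reduction.

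The proof uses several known ideas. Succinct versions of NP-complete problems are often NEXPTIME-complete \cite{py}, although this alone gives no approximation gap. We obtain the gap from interactive proofs \cite{shamir,shen,fl}, decoding color classes into short lists of answers as in the hardness of hypergraph coloring \cite{drs,ks}. We also use the neighborliness of the moment curve \cite{gale}, the sawtooth approximation of a parabola and its linear relaxation \cite{yarotsky,beach}, and the storage of stacks in real numbers \cite{ss}. Adding neurons to improve a convex relaxation appears in \cite{mao}. The new steps are a coloring game that carries the soundness of interactive proofs over to set merging (Section~\ref{sec:game}), and a fixed feedback system that realizes this game with no extra convex pieces (Section~\ref{sec:real}).

\section{Preliminaries \& Problem Statement}\label{sec:pre}

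Norms and distances refer to $\|\cdot\|_\infty$ unless marked otherwise. Polytopes are convex and bounded, and may be empty. We abbreviate NEXPTIME to NEXP. Hardness refers to polynomial-time many-one reductions.

\subsection{Hybrid Zonotopes}

\begin{definition}\cite{bird}
A \emph{hybrid zonotope} with $n_b$ binary generators is the set of points $\mathbf c+\mathbf G^c\bm\xi^c+\mathbf G^b\bm\xi^b$ such that
\[
\|\bm\xi^c\|\le1,\quad \bm\xi^b\in\{-1,1\}^{n_b},\quad \mathbf A^c\bm\xi^c+\mathbf A^b\bm\xi^b=\mathbf b .
\]
\end{definition}

We need a counting form of \cite[Theorem 5]{bird}.

\begin{lemma}\label{lem:union}
A set is a hybrid zonotope with at most $b$ binary generators if and only if it is a union of at most $2^b$ polytopes.
\end{lemma}
\begin{proof}
Fixing $\bm\xi^b$ gives a polytope. Conversely, index the polytopes by $\beta\in\{-1,1\}^b$, and give each vertex $v$ of polytope $\beta$ a weight $\lambda_{\beta,v}\in[0,1]$. Impose $\sum\lambda_{\beta,v}=1$ and $\sum\lambda_{\beta,v}\beta=\bm\xi^b$. Since $\bm\xi^b$ is a vertex of the cube, all weight lies on $\beta=\bm\xi^b$. Hence $\sum\lambda_{\beta,v}v$ ranges over the union. Finally, rescale the weights to $[-1,1]$.
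\end{proof}

\subsection{Interactive Proofs}

Two classical results will be used in the following forms.

\begin{lemma}\label{lem:ip}\cite{shamir,shen}
Let $\Phi$ be a language in PSPACE. There is a polynomial $K$ such that, for all $N,L\ge1$, each word $v$ of length $N$ has a protocol of the following kind. The number of exchanges is polynomial in $N$ and depends only on $N$. An exchange is a message of length $\poly(N,L)$ followed by a challenge in $\{0,1\}^L$. Every transcript of whole exchanges is either \emph{true} or \emph{false}, and:
\begin{enumerate}
\item[(a)] the empty transcript is true if and only if $v\in\Phi$;
\item[(b)] after a true incomplete transcript, there is a message for which every challenge gives a true transcript;
\item[(c)] after a false incomplete transcript and any message, at most $K(N)$ challenges give a true transcript;
\item[(d)] the truth of a complete transcript is decidable in time $\poly(N,L)$.
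\end{enumerate}
\end{lemma}

This is the protocol of \cite{shen} over the field with $2^L$ elements, which can be constructed in time $\poly(L)$ \cite{shoup}. Its messages are univariate polynomials of degree at most $K(N)$. A transcript is true if all checks so far have passed and the current claim is correct.

\begin{lemma}\label{lem:mip}\cite{fl}
Every language in NEXP has a polynomial-time verifier of the following kind. On an input of length $\nu$, it draws a random string, computes questions $\alpha_1,\alpha_2$, receives answers $A_1(\alpha_1),A_2(\alpha_2)$, and accepts or rejects. All strings have fixed lengths polynomial in $\nu$. If the input is in the language, some functions $A_1,A_2$ are accepted with probability one. Otherwise, all functions $A_1,A_2$ are accepted with probability at most $2^{-\nu}$.
\end{lemma}

\subsection{Problem Statement}

Consider the closed-loop system
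\begin{equation}\label{eq:sys}
\x(t+1)=\f(\x(t))\triangleq A_d\x(t)+B_d\pi(\x(t))
\end{equation}
on $\mathbb R^n$, where $\pi$ is a feedforward neural network (FNN) with ReLU activations. The unsafe region is $\mathcal O=\{\x\mid \h^T\x\ge1\}$. The data $A_d,B_d,\pi,\h$ are rational and fixed. An \emph{instance} consists of a rational initial zonotope $\Xc_0$ and a horizon $T\ge1$ written in unary. The exact reachable sets are $\mathcal R_t=\f^t(\Xc_0)$.

\begin{definition}
A \emph{tube} is a sequence of sets $\Zc_0,\dots,\Zc_T$ with
\begin{equation}\label{eq:tube}
\Xc_0\subseteq\Zc_0,\qquad \f(\Zc_t)\subseteq\Zc_{t+1}\quad(0\le t<T).
\end{equation}
It is a \emph{$b$-tube} if each $\Zc_t$ is a hybrid zonotope with at most $b$ binary generators. It is \emph{safe} if no $\Zc_t$ meets $\mathcal O$. It has \emph{unit margin} if $\h^T\x\le0$ on every $\Zc_t$.
\end{definition}

Any method that alternates forward steps with outer approximations produces a tube. This includes \cite[Algorithm 3]{zx} when its output is passed to the next step. No limit is placed on continuous generators or constraints.

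\begin{problem}(Binary generator reduction)
Fix an integer $b\ge0$ and a function $B(T)\ge b$. The promise problem $\Gap(b,B)$ is to accept the instances that have a $b$-tube with unit margin, and to reject those that have no safe $B(T)$-tube.
\end{problem}

\begin{remark}\label{rem:base}
If $\pi$ has $n_\pi$ neurons, then $\mathcal R_t$ is a union of at most $2^{n_\pi t}$ polytopes, one for each activation sequence. Thus every safe instance has a safe $n_\pi T$-tube. Exact safety verification is in coNP, because an activation sequence leading to $\mathcal O$ can be checked by a linear program.
\end{remark}

\section{Hardness of a Coloring Game}\label{sec:game}

In this section, we study a combinatorial model of reduction. Colors stand for convex pieces, and two objects placed in the same piece may create new, spurious objects.

\begin{definition}\label{def:game}
A \emph{coloring game} is given by Boolean circuits for partial maps $g_1,\dots,g_m:(\{0,1\}^q)^3\to\{0,1\}^q$, where $m,q\ge1$. Words of length $q$ are called \emph{tokens}, and $S_0=\{0,1\}^q$. In round $j$, a single player colors $S_{j-1}$. The set $S_j$ then consists of all defined values $g_j(v,v',\rho)$, where $v,v'\in S_{j-1}$ have the same color and $\rho\in\{0,1\}^q$ is arbitrary. The case $v=v'$ is included. The player \emph{wins} if $S_m=\emptyset$. We say that \emph{$k$ colors win} if some winning play uses at most $k$ colors in each round.
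\end{definition}

\begin{example}
Let $m=1$, and let $g_1(v,v',\rho)$ be defined exactly when $vv'$ is an edge of a given graph. Then $k$ colors win if and only if the graph is $k$-colorable.
\end{example}

Below, all tokens are padded with zeros to a common length $q$, which may be increased at will. Each $g_j$ is undefined except where specified.

\subsection{Testing a Property of the Tokens}

We first build rounds that detect a single bad token, even against a player with exponentially many colors.

\begin{lemma}\label{lem:test}
Let $\Phi$ be in PSPACE. Given $N$ and $\ell$, one can construct in time $\poly(N,\ell)$ a sequence of rounds with the following property. Started from any $S\subseteq\{0,1\}^N$, one color wins if $S\cap\Phi=\emptyset$, and $2^\ell$ colors do not win otherwise.
\end{lemma}
\begin{proof}
Let $k=2^\ell$, and let $a\ge1$ be least with $2^a>K(N)$. Apply Lemma~\ref{lem:ip} with $L=\ell+a$. The first round maps $(v,v,\rho)$ to $(v,\rho)$ if $\rho$ is a true complete transcript for $v$.

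We then remove the exchanges one at a time, starting with the last. Write a token as $(v,\omega,R)$, where $\omega$ is its transcript without the last challenge and $R$ is the singleton containing that challenge. In each of $a$ rounds, two tokens $(v,\omega,R)$ and $(v,\omega,R')$ with $R\cap R'=\emptyset$ produce $(v,\omega,R\cup R')$. One further round deletes $R$ and the last message of $\omega$ from each token. All tokens have polynomial length.

Suppose that all transcripts present are true before an exchange is removed. After the $a$ rounds, every token has $|R|=2^a>K(N)$, and each challenge in $R$ extends $\omega$ to a true transcript. By (c), the shortened transcript is true. By induction and (a), only words $v\in\Phi$ can survive to the end. This proves the first claim.

Now let $v\in S\cap\Phi$. Fix messages as in (b), and call the transcripts that follow them honest. All complete honest transcripts for $v$ are present after the first round. Suppose that all honest transcripts of the current length are present. Each honest $\omega$ then comes with $N_0=2^ak$ pairwise disjoint sets $R$. When $N_i$ such tokens are given $k$ colors, all but at most $k$ can be matched within their colors. The next round therefore has $N_{i+1}\ge(N_i-k)/2$ tokens for $(v,\omega)$ with pairwise disjoint sets. Hence
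\[
N_a+k\ge 2^{-a}(N_0+k)>k .
\]
So $N_a>0$, and every honest transcript with one exchange fewer is produced. By induction, $v$ survives to the end.
\end{proof}

\subsection{Two Colors Versus Exponentially Many}

\begin{proposition}\label{prop:game}
Fix a language in NEXP. From an input of length $\nu\ge15$, one can construct in polynomial time a coloring game such that two colors win if the input is in the language, and $2^{\lfloor\nu/15\rfloor}$ colors do not win otherwise. For a language in PSPACE, the same holds with one color in place of two.
\end{proposition}
\begin{proof}
Put $\ell=\lfloor\nu/15\rfloor$ and $k=2^\ell$. For PSPACE, let the first round output the input word, and apply Lemma~\ref{lem:test} to the complement of the language.

For NEXP, take the verifier of Lemma~\ref{lem:mip}. Let $X=(\alpha_1,\alpha_2)$ range over all pairs of strings of the question lengths. View a pair of answers as a vector in $\mathbb F_2^H$, and let $J$ be the least power of two with $J\ge2H$. The relevant initial tokens are all $(X,\lambda)$ with $\lambda\in\mathbb F_2^H$ a row vector. The rounds are as follows.
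\begin{enumerate}
\item Tokens $(X,\lambda)$ and $(X,\lambda')$ produce $(X,\lambda+\lambda')$.
\item In each of $\log_2J$ rounds, $(X,\Lambda)$ and $(X,\Lambda')$ produce $X$ together with the matrix $\Lambda$ stacked on $\Lambda'$.
\item Any $(X,\Lambda)$ and $(X',\Lambda')$ produce $(X,\Lambda,X',\Lambda')$.
\item The rounds of Lemma~\ref{lem:test} test for a refuting token.
\end{enumerate}
Here $(X,\Lambda,X',\Lambda')$ is \emph{refuting} if some random string has two properties. Its questions are the first component of $X$ and the second component of $X'$. Moreover, on that string the verifier rejects $(a_1,a_2')$ for all $(a_1,a_2)\in\ker\Lambda$ and $(a_1',a_2')\in\ker\Lambda'$. With the input word appended to the token in step 3, this property is in PSPACE.

Suppose that $A_1,A_2$ are always accepted, and put $a_X=(A_1(\alpha_1),A_2(\alpha_2))$. Color $(X,\lambda)$ by $\lambda a_X\in\mathbb F_2$ in the first round, and use one color afterwards. Every $(X,\Lambda)$ produced has $a_X\in\ker\Lambda$. Thus no token is refuting, and the player wins.

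Conversely, suppose that $k$ colors win, and fix $X$. Let $d_i$ be the fraction of the $2^i\times H$ matrices $\Lambda$ for which $(X,\Lambda)$ is present after $i$ stacking rounds. A largest color class shows that $d_0\ge1/k$ and $d_{i+1}\ge(d_i/k)^2$. By induction,
\[
d_i\ge k^{2-3\cdot2^i},
\]
so the final fraction exceeds $2^{-3\ell J}$. A random $J\times H$ matrix annihilates $6\ell$ given independent vectors with probability $2^{-6\ell J}$. The fraction of matrices whose kernel has dimension at least $6\ell$ is therefore at most $2^{6\ell H-6\ell J}\le2^{-3\ell J}$. Hence some token $(X,\Lambda_X)$ with $|\ker\Lambda_X|\le k^6$ is present. Let $\chi(X)$ be its color in step 3.

For $i\in\{1,2\}$, each question $\alpha_i$ and each color, fix a representative $X$ that has this color and $i$-th component $\alpha_i$, if there is one. Define independent random answers as follows. On question $\alpha_i$, choose a uniform color, then a uniform element of $\ker\Lambda_X$ for its representative $X$, and return the $i$-th component. If there is no representative, answer arbitrarily.

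Fix a random string of the verifier, with questions $\alpha_1,\alpha_2$. With probability $k^{-2}$, both chosen colors equal $\chi(\alpha_1,\alpha_2)$. Both representatives then exist and have the same color, so step 3 combines their tokens. The result is not refuting, since the player wins. Thus the two kernels contain an accepted combination of answers, and it is chosen with probability at least $k^{-12}$. By averaging, some deterministic $A_1,A_2$ are accepted with probability at least $k^{-14}>2^{-\nu}$. The input is therefore in the language.
\end{proof}

\section{Realization by a Neural Feedback System}\label{sec:real}

This section turns colors into convex pieces. We first encode tokens as points of $\mathbb R^4$. We then show that a feedback system can process these points even though a convex hull is taken after every step.

\subsection{From Tokens to Lattice Points}

\begin{definition}
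Let $\Dc=(2^{-p}\mathbb Z\cap[0,1])^4$. A \emph{lattice game} is given by Boolean circuits for partial maps $G_0,\dots,G_m:\Dc\to\Dc$. It starts from $U_0=\Dc$. In round $j=0,\dots,m$, the player partitions $G_j(U_j)$ into possibly empty classes $V_1,\dots,V_k$, and
\[
U_{j+1}=\Dc\cap\textstyle\bigcup_i\conv V_i .
\]
We say that \emph{$k$ classes win} if some such play has $U_{m+1}=\emptyset$.
\end{definition}

\begin{lemma}\label{lem:lattice}
From a coloring game, one can construct in polynomial time a lattice game such that, for $k<2^q$, $k$ classes win if and only if $k$ colors win. Moreover, $|\Dc|$ classes always win.
\end{lemma}
\begin{proof}
Identify each integer $0\le z<4^q$ with a pair $\langle v,a\rangle$ of $q$-bit words. Put $p=10q+2$, and call
\[
\mu(z)=2^{-8q}(z,z^2,z^3,z^4)\in\Dc
\]
a \emph{copy} of $v$. For three such integers with $z\ne z'$, define
\[
Y(z,z',z'')=\theta\mu(z)+(1-\theta)\mu(z'),\quad \theta=\frac{z''+1}{4^{q+1}} .
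\]
This point lies in $\Dc$, and $0<\theta<1/2$.

If $Y(z,z',z'')$ is the mean of $\mu(\xi)$ for a random integer $\xi$, then $(\xi-z)^2(\xi-z')^2$ has mean zero. Thus $\xi\in\{z,z'\}$, and the first moment fixes the two probabilities. Consequently, $Y$ is injective and
\begin{equation}\label{eq:edge}
Y(z,z',z'')\in\conv\mu(V)\iff z,z'\in V .
\end{equation}
The triple can be recovered in polynomial time. Indeed, the moments $M_i=2^{8q}Y_i$ satisfy
\[
M_2=(z+z')M_1-zz',\quad M_3=(z+z')M_2-zz'M_1 .
\]
This linear system in $z+z'$ and $zz'$ is nonsingular because $M_2>M_1^2$. Solving it gives $z,z'$ and then $\theta$. Substitution detects the points outside the range of $Y$.

Let $G_0$ be the identity on the points $\mu(z)$. For $j\ge1$, let
\[
G_j\big(Y(\langle v,a\rangle,\langle v',a'\rangle,\langle\rho,a''\rangle)\big)=\mu\big(\langle g_j(v,v',\rho),a''\rangle\big).
\]
The maps are undefined elsewhere.

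Given a play of the coloring game, put all copies of a token in the class of its color. By \eqref{eq:edge} and induction, $G_j(U_j)$ is the set of copies of $S_j$. A winning play thus gives a winning play.

Conversely, take a play with $k<2^q$ classes, and suppose that $G_{j-1}(U_{j-1})$ contains all copies of $S_{j-1}$. Color each token of $S_{j-1}$ by a class containing at least two of its $2^q$ copies. Any two tokens of one color, equal or not, then have distinct copies in that class. Hence $G_j(U_j)$ contains all copies of $S_j$. If the lattice play wins, then $S_m=\emptyset$.

Finally, singleton classes give $G_1(U_1)=\emptyset$ by \eqref{eq:edge}.
\end{proof}

\subsection{Register Programs}

Let $n\ge19$, and consider registers $r_1,\dots,r_{n-1}$ with values in $[-1,1]$. Eighteen of them have names: an alarm $r_1$, vectors $y,o\in\mathbb R^4$, scalars $w,s,d,e,\varphi$, and four work registers. The \emph{instructions} are
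\begin{align}
r_i&\leftarrow c_1r_j+c_2r_l+c_3,\notag\\
r_i&\leftarrow\max\{0,r_i\},\label{eq:relu}\\
s&\leftarrow\tfrac12\min\{s,d-s\},\label{eq:fold}
\end{align}
where $c_1,c_2,c_3\in\{0,\pm\frac14,\pm\frac12,\pm1,\pm2\}$. Every result is clipped to $[-1,1]$. There are finitely many instructions. Each changes one register and is piecewise affine and $4$-Lipschitz. A \emph{program} is a finite sequence of instructions. Tubes for programs are defined as in \eqref{eq:tube}, with one instruction per step.

\begin{lemma}\label{lem:eval}
From a circuit for a partial map $G:\Dc\to\Dc$, one can construct in polynomial time a program $\mathrm{Eval}(G)$ with the following properties. It writes only to $o$, $\varphi$ and the work registers, and reads only these and $y$. For $y\in\Dc$, it ends with $(o,\varphi)=(G(y),0)$ if $G(y)$ is defined, and with $(o,\varphi)=(0,1)$ otherwise. Its last instructions apply \eqref{eq:relu} to $o$ and $\varphi$.
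\end{lemma}
\begin{proof}
Call the work registers $R,M,\beta,\beta'$, and first zero all registers that may be written. Suppose $R\in2^{-L}\mathbb Z\cap[0,1)$ with $L\ge1$. Set $\beta\leftarrow\max\{0,\frac12-R\}$, double $\beta$ with clipping $L$ times, and set $\beta\leftarrow1-\beta$. Now $\beta$ is the leading binary digit of $R$, and $R\leftarrow2R-\beta$ removes it. The instruction $M\leftarrow(M+\beta)/2$ prepends a digit to $M$.

Any digit of $y_i/2$ or $M$ can thus be read from a copy in $R$. The clipped value of $2-\beta-\beta'$ is the NAND of two bits. Evaluate the gates in order and store their values in $M$. Then assemble $o/2$ from its digits, double it, and set $\varphi$. The final applications of \eqref{eq:relu} leave these values unchanged.
\end{proof}

Let $\tau(\sigma)=2\min\{\sigma,1-\sigma\}$ on $[0,1]$, with iterates $\tau^l$, and put
\[
\psi_L=\sum_{l=1}^L4^{-l}\tau^l,\qquad \Psi_L(y)=\sum_{i=1}^4\psi_L(y_i).
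\]
The function $\psi_L$ interpolates $\sigma(1-\sigma)$ linearly between the multiples of $2^{-L}$ \cite{yarotsky}. It is therefore concave and $1$-Lipschitz, and $0\le\Psi_L\le1$. With $\Psi(y)=\sum_iy_i(1-y_i)$, we have $\Psi_p=\Psi_{p+1}=\Psi$ on $\Dc$. On $[0,1]^4$,
\begin{align}
\Psi_{p+1}(y)-\Psi_p(y)&\ge2^{-p-1}\dist(y,\Dc),\label{eq:off}\\
\Psi_{p+1}(y)&\ge\tfrac12\big(\Psi(y)+\Psi_p(y)\big).\label{eq:half}
\end{align}
To see this, let $\sigma$ have relative position $\theta$ in its grid interval of length $2^{-p}$. Then $\psi_{p+1}(\sigma)-\psi_p(\sigma)=\frac124^{-p}\min\{\theta,1-\theta\}$, while $\sigma(1-\sigma)-\psi_p(\sigma)=4^{-p}\theta(1-\theta)$.

\begin{algorithm}[t]
\caption{Program block for a partial map $G$}\label{alg:block}
$\mathrm{Saw}(+,p)$\\
$\mathrm{Eval}(G)$\\
$\mathrm{Saw}(-,p+1)$\\
$e\leftarrow e-w$; $e\leftarrow e+\varphi$; $y\leftarrow o$; zero all registers except $y$ and $e$\\
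\SetKwProg{Fn}{Routine}{:}{}
\Fn{$\mathrm{Saw}(\pm,L)$}{
\For{$i=1,\dots,4$}{
$s\leftarrow y_i$; $d\leftarrow1$\\
\For{$l=1,\dots,L$}{
$s\leftarrow\frac12\min\{s,d-s\}$; $d\leftarrow d/4$; $w\leftarrow w\pm s$
}}
$s\leftarrow0$; $d\leftarrow0$
}
\end{algorithm}

Algorithm~\ref{alg:block}, with its loops unrolled, implements one round of the lattice game. The routine $\mathrm{Saw}(\pm,L)$ adds $\pm\Psi_L(y)$ to $w$. Line 1 lifts the grid onto a paraboloid. Mixtures of different grid points fall below this paraboloid, and Line 3 measures how far. Line 4 adds the result to the penalty $e$.

A state is \emph{clean} if $y\in[0,1]^4$, $e\in[0,1]$, and all other registers are zero. We write it as $(y,e)$. If $u\in\Dc$ and $G(u)$ is defined, the block maps
\begin{equation}\label{eq:exact}
(u,0)\longmapsto(G(u),0).
\end{equation}

\subsection{Propagating Polytopes Through One Block}

The next lemma shows that the penalty controls all errors caused by convex hulls inside a block. We set $\dist(\cdot,\emptyset)=2$, the diameter of the register cube.

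\begin{lemma}\label{lem:block}
Let $\Kc_1,\dots,\Kc_k$ be convex hulls of subsets of $\Dc$, and let $0<\delta\le1$. Let $\Pc_1,\dots,\Pc_k$ be polytopes of clean states with
\begin{equation}\label{eq:inv}
e\ge\delta\dist(y,\Kc_i)\quad\text{on }\Pc_i .
\end{equation}
Put $U=\Dc\cap\bigcup_i\Kc_i$, and let $V_1,\dots,V_k$ partition $G(U)$. Then Algorithm~\ref{alg:block} has a tube from $\bigcup_i\Pc_i$ that consists of $k$ polytopes at each step and has alarm zero throughout. Its last polytopes consist of clean states and satisfy \eqref{eq:inv} with $\Kc_i,\delta$ replaced by
\[
\Kc_i'=\conv V_i,\qquad \delta'=2^{-5p-11}4^{-(p+4)t_*}\delta,
\]
where $t_*$ is the length of $\mathrm{Eval}(G)$.
\end{lemma}
\begin{proof}
At each instruction, replace each polytope by the convex hull of its image. The only exception is one regrouping between Lines 1 and 2.

\emph{Line 1.} Relax \eqref{eq:fold} to the convex relation $0\le s^{\rm new}\le\frac12\min\{s,d-s\}$, and omit clipping. The relaxed routine reaches a convex set from $\Pc_i$ at each step. For each coordinate $\sigma_0$ of $y$, it adds $\sum_l4^{-l}\sigma_l$ to $w$, where $0\le\sigma_{l+1}\le\tau(\sigma_l)$. Since $\sigma+\psi_{L-1}(\sigma)$ is nondecreasing, induction on $L$ gives
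\begin{equation}\label{eq:relax}
\sum_{l=1}^L4^{-l}\sigma_l\le\frac{\sigma_1+\psi_{L-1}(\sigma_1)}4\le\psi_L(\sigma_0).
\end{equation}
Thus no clipping occurs, and our polytopes stay in the relaxed sets. After Line 1 they satisfy \eqref{eq:inv} and $0\le w\le\Psi_p(y)$.

\emph{Regrouping.} Define the concave functions
\[
\Delta=\Psi_{p+1}(y)-w,\qquad E=e+\Delta .
\]
Let $\zeta$ be the vector of all registers except $e$. Let $\zeta_t(u)$ be its exact value after Line 1 and $t$ instructions of Line 2, starting from $(u,0)$. Partition $U$ into $U^1,\dots,U^k$ by putting $u$ in $U^i$ if $G(u)\in V_i$, and in $U^1$ if $G(u)$ is undefined.

Let $\mathcal Q$ be the polytope of register states with $y\in[0,1]^4$, $e,w,\Delta\ge0$ and $s=d=r_1=0$. For $0<\epsilon\le1$, let $\Nc_t^i(\epsilon)$ consist of the states of $\mathcal Q$ with
\[
E\ge\epsilon\dist\big(\zeta,\zeta_t(U^i)\big).
\]
This set is a finite union of polytopes. We claim that the sets $\Nc_0^i(\delta_0)$, with $\delta_0=2^{-5p-9}\delta$, cover the polytopes obtained after Line 1.

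Take a state of the $j$-th of these polytopes. It lies in $\mathcal Q$. If $u\in\Dc$ is nearest to $y$, then $\|y-u\|\le2^{p+1}E$ by \eqref{eq:off}. If $u\in U^i$ for some $i$, then
\[
\|\zeta-\zeta_0(u)\|\le\Delta+4\|y-u\|\le2^{p+4}E,
\]
so the state lies in $\Nc_0^i(\delta_0)$.

Otherwise, $u\notin\Kc_j$. By Cramer's rule, a nonempty $\Kc_j$ is described by supporting inequalities whose normals have integer entries of absolute value at most $6\cdot2^{3p}$. The point $u$ violates one of them by at least $2^{-p}$. Hence $\dist(u,\Kc_j)\ge2^{-4p-5}$, which also holds if $\Kc_j=\emptyset$. By \eqref{eq:inv},
\[
2^{-4p-5}\le\|y-u\|+e/\delta\le2^{p+2}E/\delta .
\]
Thus $E\ge2\delta_0$, and the state lies in every $\Nc_0^i(\delta_0)$. This proves the claim. We continue with the $k$ polytopes $\conv\Nc_0^i(\delta_0)$.

\emph{Line 2.} The main estimate is
\begin{equation}\label{eq:main}
\conv\Nc_t^i(\epsilon)\subseteq\Nc_t^i(4^{-p-3}\epsilon).
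\end{equation}
If $U^i=\emptyset$, then $\Nc_t^i(\epsilon)$ is convex and this is immediate. Otherwise, take a state in the hull. Since $E$ is concave and the distance to a convex set is convex, there is a convex combination $\zeta'=\sum_{u\in U^i}\lambda_u\zeta_t(u)$ with $\|\zeta-\zeta'\|\le E/\epsilon$. As $\Delta$ is $5$-Lipschitz, $\Delta(\zeta')\le6E/\epsilon$.

Line 2 does not change $y$ or $w$, so $\zeta'$ has components $y'=\sum\lambda_uu$ and $w'=\sum\lambda_u\Psi(u)$. Concavity gives $\Psi_p(y')\ge w'$. By \eqref{eq:half},
\begin{align*}
\Delta(\zeta')&\ge\tfrac12\big(\Psi(y')-w'\big)=\tfrac14\sum_{u,u'}\lambda_u\lambda_{u'}\|u-u'\|_2^2\\
&\ge4^{-p-1}\Big(1-\sum_u\lambda_u^2\Big)\ge4^{-p-1}\big(1-\max_u\lambda_u\big).
\end{align*}
For a point $u$ of largest weight, it follows that
\[
\|\zeta-\zeta_t(u)\|\le E/\epsilon+2(1-\lambda_u)\le(1+48\cdot4^p)E/\epsilon .
\]
This proves \eqref{eq:main}.

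Each instruction of Line 2 preserves $\mathcal Q$ and $E$, and acts on $\zeta$ as a $4$-Lipschitz map. It therefore maps $\Nc_t^i(\epsilon)$ into $\Nc_{t+1}^i(\epsilon/4)$. By \eqref{eq:main} and induction, the $i$-th polytope after $t$ instructions lies in $\conv\Nc_t^i(\delta_t)$, where $\delta_t=4^{-(p+4)t}\delta_0$.

The function $\dist(o,\Kc_i')-2\varphi$ is convex, $3$-Lipschitz and at most $4$. It is nonpositive on $\zeta_{t_*}(U^i)$. Hence it is at most $3E/\delta_{t_*}$ on $\Nc_{t_*}^i(\delta_{t_*})$, and so also on the hull of this set. The last instructions of Line 2 ensure $o\ge0$ and $\varphi\ge0$. Since $\delta'=\delta_{t_*}/4$, the $i$-th polytope now satisfies
\begin{equation}\label{eq:out}
\Delta\ge0,\qquad e+\Delta+\varphi\ge\delta'\dist(o,\Kc_i').
\end{equation}

\emph{Line 3.} The routine starts with $w\ge0$. By \eqref{eq:relax}, even its relaxation subtracts at most one, so no clipping occurs. At each step, redefine $\Delta$ as the amount that the rest of the exact routine would subtract, minus the current $w$. Initially this agrees with the old definition, and each instruction conserves it.

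The remaining amount is a sum of terms of the forms $\psi_{p+1}(y_j)$, $s$ and $\kappa\psi_l(s/\kappa)$. Here $\kappa>0$ depends only on the step, and $0\le s\le\kappa$ on the relaxed sets. Thus $\Delta$ remains concave, and \eqref{eq:out} is a convex condition that survives every hull. At the end, $\Delta=-w$.

\emph{Line 4.} The quantities $-w$ and $\varphi$ added to $e$ are nonnegative, and the right side of the second inequality in \eqref{eq:out} is at most one. The two clipped additions therefore give the convex conditions $e+\varphi\ge\delta'\dist(o,\Kc_i')$ and then $e\ge\delta'\dist(o,\Kc_i')$. The remaining instructions copy $o$ to $y$ and make the states clean.
\end{proof}

\subsection{One Controller for All Games}

\begin{proposition}\label{prop:real}
Let $(A_d,B_d)$ be a rational controllable single-input pair of dimension $n\ge19$. There are a rational ReLU FNN $\pi$ and a rational vector $\h$ with the following property. From any lattice game, one can compute in polynomial time an instance $(\Xc_0,T)$ of $O(T)$ bits such that, for all $k\ge1$:
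\begin{enumerate}
\item[(a)] if $k$ classes win, there is a tube with unit margin whose sets are unions of at most $k$ polytopes;
\item[(b)] if there is a safe tube whose sets are unions of at most $k$ arbitrary convex sets, then $k$ classes win.
\end{enumerate}
\end{proposition}
\begin{proof}
\emph{The program.} Start from the clean states with $e=0$, and run the blocks for $G_0,\dots,G_m$. Initially, \eqref{eq:inv} holds with $\Kc_i=[0,1]^4$ and $\delta=1$. Repeated use of Lemma~\ref{lem:block} gives a final constant $2^{-L_*}$, where $L_*$ is polynomially bounded and independent of the play and of $k$. Append $L_*$ instructions $e\leftarrow2e$, and then $r_1\leftarrow1-e$.

If $k$ classes win, Lemma~\ref{lem:block} gives a tube of $k$ polytopes whose last sets $\Kc_i'$ are empty. Thus $e\ge2^{-L_*}$ after the blocks. Continue to take the hull of each image. The doublings give $e=1$, so the alarm is zero throughout.

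Conversely, take any tube for the program whose sets are unions of $k$ convex sets. Suppose that it contains $(u,0)$ for all $u\in U_j$ before block $j$, as it does for $j=0$. By \eqref{eq:exact}, it contains $(v,0)$ for all $v\in G_j(U_j)$ after that block. Classify each $v$ by the first convex set containing $(v,0)$. This is a move of the lattice game, and by convexity the tube contains $(u,0)$ for all $u\in U_{j+1}$. If this play loses, some state leaves the last block with $e=0$, and the tube reaches alarm value one.

\emph{The controller.} By controllability, a rational change of coordinates and a linear feedback bring the plant to the form
\[
z(t+1)=\big(z_2(t),\dots,z_n(t),F(z(t))\big),
\]
where $F$ may be any rational ReLU FNN. The linear feedback is absorbed into $\pi$. Choose $\h$ so that $\h^T\x=z_1$.

Number the instructions $0,\dots,I-1$. Store the remaining program in an additional register $r_n$, using the code
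\[
[\text{empty}]=0,\qquad [\sigma W]=(2\sigma+[W])/(2I).
\]
The next instruction $\sigma$ is identified by $2Ir_n\in[2\sigma,2\sigma+1]$. In \emph{phase} $i\in\{1,\dots,n\}$, the vector $z$ lists the numbers $r_j-3(j-1)$ in cyclic order, beginning with $j=i$. Each pair $(i,\sigma)$ thus defines a compact box $\mathcal B$ of plant states. These boxes are disjoint, because $z_1$ identifies the phase.

On such a box, we require the last coordinate of the next state to be $F_{\mathcal B}(z)=r_i^{\rm new}-3(i-1)$. For $i<n$, the value $r_i^{\rm new}$ is the result of instruction $\sigma$ if it writes to $r_i$, and is $r_i$ otherwise. For $i=n$, it is $2Ir_n-2\sigma$.

Choose a positive rational $\eta$ below all distances between the boxes, and a rational $C$ bounding each $|F_{\mathcal B}|$ on $\mathcal B$. Put
\begin{align*}
\beta_{\mathcal B}(z)&=C\max\{0,1-\dist(z,\mathcal B)/\eta\},\\
F&=\textstyle\sum_{\mathcal B}\max\{-\beta_{\mathcal B},\min\{\beta_{\mathcal B},F_{\mathcal B}\}\}.
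\end{align*}
Then $F=F_{\mathcal B}$ on each $\mathcal B$. The function $F$ is built from rational affine maps, maxima and minima, so it is a rational ReLU FNN. It does not depend on the program.

Let $\Xc_0$ encode, in phase 1, the initial register states and the whole program. Let $T$ be $n$ times the program length. Then $\Xc_0$ is a zonotope with four generators and $O(T)$ bits. Every $n$ steps execute one instruction and return to phase 1.

At each time, the phase and $r_n$ are fixed, so the plant state is an injective affine function of $r_1,\dots,r_{n-1}$. Images under these functions turn a program tube into a plant tube with the same number of polytopes. If the alarm is zero, then $z_1\le0$ in every phase. This proves (a). Preimages at the times divisible by $n$ turn a plant tube into a program tube with the same number of convex sets. At these times $z_1$ is the alarm, which proves (b).
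\end{proof}

\section{Complexity of Binary Generator Reduction}\label{sec:main}

We now prove matching upper bounds and assemble the main result.

\subsection{Upper Bounds}

\begin{proposition}\label{prop:upper}
For every fixed system \eqref{eq:sys}, $\Gap(b,B)$ is in NEXP and $\Gap(0,B)$ is in PSPACE.
\end{proposition}
\begin{proof}
Let $L\ge1$ be an integer Lipschitz constant of $\f$. Put $\epsilon_0=\eta$ and $\epsilon_{t+1}=L\epsilon_t+\eta$. Choose a rational $\eta>0$ of polynomial bit length with $\|\h\|_1\epsilon_T<1$. There is a tube of cubes whose radii have polynomial bit length. By intersection, we may restrict attention to tubes inside it.

Given a $b$-tube with unit margin, replace each polytope $\Pc$ at time $t$ by the hull of the points of $\eta\mathbb Z^n$ within distance $\epsilon_t$ of $\Pc$. Empty polytopes are discarded. The new polytope contains the $(\epsilon_t-\eta)$-neighborhood of $\Pc$ and lies in its $\epsilon_t$-neighborhood. The result is therefore a safe $b$-tube with at most exponentially many vertices.

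A nondeterministic algorithm guesses these vertices. In fixed dimension, \eqref{eq:tube} and safety can be checked in time polynomial in the vertex lists. To do so, compute the facets and, on each affine region of $\f$, enumerate the cells of the resulting hyperplane arrangement. This proves the first claim.

For $b=0$, let $\Gamma_0$ consist of the grid points within distance $\eta$ of $\Xc_0$. Let $\Gamma_{t+1}$ consist of those within distance $\eta$ of $\f(\conv\Gamma_t)$. The sets $\conv\Gamma_t$ form a $0$-tube. By induction, they lie within distance $\epsilon_t$ of the sets of every $0$-tube. It thus suffices to test whether some $\Gamma_t$ meets $\mathcal O$. By Carath\'eodory's theorem, membership in $\Gamma_{t+1}$ can be decided by enumerating $(n+1)$-tuples of grid points, testing their membership in $\Gamma_t$ recursively, and solving linear programs. The recursion has depth at most $T$ and uses polynomial space.
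\end{proof}

\subsection{Main Result}

\begin{theorem}\label{thm:main}
Let $(A_d,B_d)$ be a rational controllable single-input pair of dimension $n\ge19$. There are a rational ReLU FNN $\pi$, a rational vector $\h$ and a constant $c>0$ such that:
\begin{enumerate}
\item[(a)] $\Gap(1,T^c)$ is NEXP-complete, and so is $\Gap(b,b)$ for each fixed $b\ge1$;
\item[(b)] $\Gap(0,T^c)$ is PSPACE-complete.
\end{enumerate}
Hardness holds for instances of $O(T)$ bits whose exact reachable sets satisfy $\h^T\x\le0$ up to time $T$. The negative instances have no safe tube whose sets are unions of at most $2^{T^c}$ convex sets of any kind.
\end{theorem}
\begin{proof}
Membership follows from Proposition~\ref{prop:upper}. Take $\pi$ and $\h$ from Proposition~\ref{prop:real}, and fix an NEXP-complete language. To an input of length $\nu$, apply Proposition~\ref{prop:game} with tokens padded to length $q>\nu$. Then apply Lemma~\ref{lem:lattice} and Proposition~\ref{prop:real}. This takes polynomial time, so $T\le\nu^C$ for a constant $C$.

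If the input is in the language, two classes win. By Lemma~\ref{lem:union}, the instance has a $1$-tube with unit margin. Otherwise, it has no safe tube made of $2^{\lfloor\nu/15\rfloor}$ convex sets. With $c=1/(2C)$, we have $\lfloor\nu/15\rfloor\ge\max\{T^c,b\}$ for all large $\nu$. The finitely many shorter inputs are mapped to fixed positive or negative instances. This proves (a).

A PSPACE-complete language gives (b) in the same way, after decreasing $c$ if necessary. In all cases $|\Dc|$ classes win. Hence some tube has unit margin, and it contains the exact reachable sets.
\end{proof}

\subsection{Consequences for Reduction Algorithms}

A \emph{reduction scheme with budget $B$} is a deterministic algorithm that either reports success or gives up, and that reports success only if a safe $B(T)$-tube exists. This includes every procedure that propagates hybrid zonotopes, keeps at most $B(T)$ binary generators, and checks the resulting sets against $\mathcal O$. The scheme may look ahead, backtrack and use the unsafe region to guide its choices.

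\begin{corollary}\label{cor}
The following hold for the system and the constant $c$ of Theorem~\ref{thm:main}, on instances of $O(T)$ bits.
\begin{enumerate}
\item[(a)] There is no polynomial-time many-one reduction from $\Gap(1,T^c)$ to exact safety verification.
\item[(b)] There is $\gamma>0$ such that every scheme with budget $T^c$ and running time $O(2^{T^\gamma})$ gives up on infinitely many instances that have a $1$-tube with unit margin.
\item[(c)] Unless $\mathrm{NEXP}=\mathrm{PSPACE}$, there is no polynomial $P$ such that every instance having a $1$-tube with unit margin has a safe $T^c$-tube of rational hybrid zonotopes with total bit length at most $P(T)$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) By Remark~\ref{rem:base}, such a reduction would give $\mathrm{NEXP}\subseteq\mathrm{coNP}\subseteq\mathrm{EXP}$. Then NEXP would be closed under complement, and hence contained in NP. This contradicts the nondeterministic time hierarchy theorem \cite{ab}.

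(b) By the deterministic time hierarchy theorem \cite{ab}, some language in EXP is not decidable in time $O(2^\nu)$. It reduces to $\Gap(1,T^c)$ with $T\le\nu^{C'}$ for a constant $C'$ and all large $\nu$. Put $\gamma=1/(2C')$. A scheme with only finitely many of the stated failures, together with a table of those failures, would decide this language in time $2^{O(\sqrt\nu)}$.

(c) For given rational hybrid zonotopes, \eqref{eq:tube} and safety form a $\forall\exists$ sentence of linear real arithmetic. Such sentences are decidable in polynomial space \cite{sontag}. If $P$ existed, enumerating all candidate tubes would put $\Gap(1,T^c)$, on these instances, in PSPACE.
\end{proof}

\begin{remark}
An exact step multiplies the number of polytopes by at most $2^{n_\pi}$. Corollary~\ref{cor}(b) therefore also covers schemes that propagate exactly for up to $T^c/(2n_\pi)$ steps and then reduce to $T^c/2$ binary generators. By the last sentence of Theorem~\ref{thm:main}, its proof applies equally to unions of at most $2^{T^c}$ ellipsoids or convex star sets. It does not apply to nonconvex primitives such as polynomial zonotopes.
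\end{remark}

\begin{remark}
These are worst-case results. The controller is built for the proof, and the center of $\Xc_0$ stores a program. The exponent $c$ is small and has not been optimized. The results do not predict the performance of reduction heuristics on trained controllers.
\end{remark}

\section{Conclusion}\label{sec:concl}

We studied how hard it is to limit the binary generators of propagated hybrid zonotopes while preserving a safety proof. For every rational controllable single-input plant of dimension at least $19$, one fixed ReLU controller makes it NEXPTIME-complete to tell whether one binary generator suffices with unit margin or $T^c$ do not suffice at all. Any efficient reduction method with a comparable guarantee must therefore restrict the systems or instances it accepts. It remains open whether $c$ can be taken arbitrarily close to one, and whether the same hardness occurs for planar systems.

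\begin{thebibliography}{99}
\bibitem{bird} T. J. Bird, H. C. Pangborn, N. Jain, and J. P. Koeln, ``Hybrid zonotopes: A new set representation for reachability analysis of mixed logical dynamical systems,'' \emph{Automatica}, vol. 154, 111107, 2023.
\bibitem{zx} Y. Zhang and X. Xu, ``Reachability analysis and safety verification of neural feedback systems via hybrid zonotopes,'' in \emph{Proc. ACC}, 2023, arXiv:2210.03244.
\bibitem{ortiz} J. Ortiz, A. Vellucci, J. Koeln, and J. Ruths, ``Hybrid zonotopes exactly represent ReLU neural networks,'' in \emph{Proc. CDC}, 2023.
\bibitem{zzx23} Y. Zhang, H. Zhang, and X. Xu, ``Backward reachability analysis of neural feedback systems using hybrid zonotopes,'' \emph{IEEE Control Syst. Lett.}, vol. 7, pp. 2779--2784, 2023.
\bibitem{zzx24} Y. Zhang, H. Zhang, and X. Xu, ``Reachability analysis of neural network control systems with tunable accuracy and efficiency,'' \emph{IEEE Control Syst. Lett.}, vol. 8, pp. 1697--1702, 2024.
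\bibitem{glunt} J. J. Glunt, J. A. Robbins, D. Silvestre, and H. C. Pangborn, ``Sharp hybrid zonotopes: Set operations and the reformulation-linearization technique,'' arXiv:2503.17483, 2025.
\bibitem{hzx} H. Zhang and X. Xu, ``Verifying invariance of ReLU neural network control systems via constrained zonotopes,'' arXiv:2612.29361, 2026.
\bibitem{sank} S. Sankaranarayanan, F. Ivan\v{c}i\'c, I. Shlyakhter, and A. Gupta, ``Static analysis in disjunctive numerical domains,'' in \emph{Proc. SAS}, 2006.
\bibitem{katz} G. Katz, C. Barrett, D. L. Dill, K. Julian, and M. J. Kochenderfer, ``Reluplex: An efficient SMT solver for verifying deep neural networks,'' in \emph{Proc. CAV}, 2017.
\bibitem{bournez} O. Bournez, J. Cohen, and A. Wurm, ``Iterated narrow networks: Turing completeness at width 4 on convex input spaces and the complexity of verification,'' arXiv:2611.02840, 2026.
\bibitem{salman} H. Salman, G. Yang, H. Zhang, C.-J. Hsieh, and P. Zhang, ``A convex relaxation barrier to tight robustness verification of neural networks,'' in \emph{Proc. NeurIPS}, 2019.
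\bibitem{mao} Y. Mao, Y. Zhang, and M. Vechev, ``Expressiveness of multi-neuron convex relaxations in neural network certification,'' arXiv:2410.06816.
\bibitem{abrahamsen} M. Abrahamsen, ``Covering polygons is even harder,'' in \emph{Proc. FOCS}, 2021.
\bibitem{fijalkow} N. Fijalkow, E. Lefaucheux, P. Ohlmann, J. Ouaknine, A. Pouly, and J. Worrell, ``On the Monniaux problem in abstract interpretation,'' in \emph{Proc. SAS}, 2019.
\bibitem{py} C. H. Papadimitriou and M. Yannakakis, ``A note on succinct representations of graphs,'' \emph{Inf. Control}, vol. 71, 1986.
\bibitem{shamir} A. Shamir, ``IP = PSPACE,'' \emph{J. ACM}, vol. 39, pp. 869--877, 1992.
\bibitem{shen} A. Shen, ``IP = PSPACE: Simplified proof,'' \emph{J. ACM}, vol. 39, pp. 878--880, 1992.
\bibitem{fl} U. Feige and L. Lov\'asz, ``Two-prover one-round proof systems: Their power and their problems,'' in \emph{Proc. STOC}, 1992, pp. 733--744.
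\bibitem{drs} I. Dinur, O. Regev, and C. Smyth, ``The hardness of 3-uniform hypergraph coloring,'' \emph{Combinatorica}, vol. 25, 2005.
\bibitem{ks} S. Khot and R. Saket, ``Hardness of coloring 2-colorable 12-uniform hypergraphs with $2^{(\log n)^{\Omega(1)}}$ colors,'' \emph{SIAM J. Comput.}, vol. 46, 2017.
\bibitem{gale} D. Gale, ``Neighborly and cyclic polytopes,'' in \emph{Proc. Sympos. Pure Math.}, vol. 7, 1963.
\bibitem{yarotsky} D. Yarotsky, ``Error bounds for approximations with deep ReLU networks,'' \emph{Neural Networks}, vol. 94, pp. 103--114, 2017.
\bibitem{beach} B. Beach, R. Hildebrand, and J. Huchette, ``Compact mixed-integer programming formulations in quadratic optimization,'' \emph{J. Global Optim.}, vol. 84, 2022.
\bibitem{ss} H. T. Siegelmann and E. D. Sontag, ``On the computational power of neural nets,'' \emph{J. Comput. Syst. Sci.}, vol. 50, pp. 132--150, 1995.
\bibitem{shoup} V. Shoup, ``New algorithms for finding irreducible polynomials over finite fields,'' \emph{Math. Comp.}, vol. 54, pp. 435--447, 1990.
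\bibitem{ab} S. Arora and B. Barak, \emph{Computational Complexity: A Modern Approach}. Cambridge University Press, 2009, ch. 3.
\bibitem{sontag} E. D. Sontag, ``Real addition and the polynomial hierarchy,'' \emph{Inf. Process. Lett.}, vol. 20, pp. 115--120, 1985.
\end{thebibliography}

\end{document}
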